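# Sharp bounds for the conforming auxiliary space preconditioner of the MCS method on boundary layer meshes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kogler, Lederer and Schöberl analyzed an auxiliary space preconditioner for the mass conserving mixed stress (MCS) method on shape regular meshes. We determine how far this hypothesis can be relaxed for tetrahedral meshes extruded from a plane no-slip wall, at fixed degree $k\ge2$. Matching upper and lower bounds give the condition number of the additive preconditioner as an explicit function of the layer thicknesses. It stays bounded if and only if each layer is at least a fixed fraction as thick as the smaller of its wall distance and the surface mesh size. Geometric layers of any aspect ratio $\rho$ are therefore admissible, while equal layers give order $\rho^2$. For the hybrid discontinuous Galerkin norm used in the original analysis, the two orders are $\rho^2$ and $\rho^4$. We also show that the pressure preconditioner is robust on all tetrahedral meshes.

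## 1. Introduction

Let $\Omega\subset\mathbb R^3$ be a Lipschitz polyhedron whose boundary is split into $\Gamma_D$ and $\Gamma_N$, both of positive measure. We consider the Stokes problem
$$-\operatorname{div}(\nu\varepsilon(u))+\nabla p=f,\qquad \operatorname{div}u=0\qquad\text{in }\Omega,$$
with $u=0$ on $\Gamma_D$ and zero traction on $\Gamma_N$. The constant viscosity cancels from all condition numbers, so we set $\nu=1$.

The MCS method [8, 9] gives exactly divergence-free velocities without a stabilization parameter; see [10] for a recent variant. Kogler, Lederer and Schöberl [9] eliminate the stress and treat the velocity block with an auxiliary space preconditioner (ASP, [15]). It combines facet-wise Block-Jacobi with a solver for continuous linear elements. Related preconditioners for discontinuous Galerkin methods are studied in [7, 12]. The analysis in [9] compares the MCS energy with a hybrid discontinuous Galerkin (HDG) norm, at the price of a constant $\gamma$. It assumes a shape regular mesh, which excludes the thin elements that flow computations use along walls.

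Several tools for such elements are available. Anisotropic interpolation in $H(\operatorname{div})$ is treated in [1, 2], and the Crouzeix–Raviart pair is inf-sup stable without a shape condition [3]. Pechstein and Schöberl [13] proved thickness-independent estimates for a related mixed elasticity method on tensor product elements. Line smoothing is the classical remedy in anisotropic multigrid, see [4]. We know of no estimate for the MCS velocity block or its ASP that is explicit in the aspect ratio.

We study meshes extruded from a surface mesh of size $h$, in layers of arbitrary thicknesses $d_j\le h$ that end at distances $z_j$ from the wall. Put
$$\rho:=\max_j\frac h{d_j},\qquad \ell_i:=\min(z_i,h),\qquad \mathcal K_s:=\max_{i\ge1}\ \ell_i\!\!\sum_{j:\ z_i\le z_j\le z_i+\ell_i}\frac1{d_j}\Big(\frac h{d_j}\Big)^s. \tag{1}$$
The main result, Theorem 3, says that for fixed $k\ge2$ the additive ASP has condition number of exact order $\mathcal K_0$ for the MCS method and $\mathcal K_2$ for the HDG norm. Two special cases are:

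| layers | MCS | HDG |
|---|---|---|
| of equal thickness | $\rho^2$ | $\rho^4$ |
| growing by a fixed ratio in $(1,2]$ | $1$ | $\rho^2$ |

Thus the unchanged preconditioner is robust on geometric boundary layers. The route through the HDG norm cannot show this: the HDG statement is false, and $\gamma$ has exact order $\rho^2$. For arbitrary layers, a line smoother restores a uniform bound for MCS.

We work with the MCS energy directly, using two new estimates. The first extends facet values with small energy and holds on every tetrahedron. The second is a Korn inequality on layered meshes that is independent of the thicknesses.

**Outline.** Sections 2 and 3 fix notation, spaces and norms, and state two technical results whose proofs are in the Appendix. Section 4 analyzes the MCS energy on thin elements. Section 5 treats the pressure and recalls the ASP. The condition numbers are determined in Section 6. Section 7 shows that the Korn inequality can fail when there are several thin directions.

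## 2. Notation

We write $\mathbb M$ and $\mathbb S$ for all and for the symmetric $3\times3$ matrices. We set $(\nabla u)_{il}=\partial_lu_i$, and $\operatorname{div}$ acts on rows. On a simplex $D$, $\Pi^m$ is the $L^2$ projection onto $\mathbb P^m(D)$, and $\mathbb P^k_\perp(D)$ is the orthogonal complement of $\mathbb P^{k-1}(D)$ in $\mathbb P^k(D)$. Subscripts $n$ and $t$ denote normal and tangential parts, and $\tau_{nt}=(\tau n)_t$.

For every facet $F$ of $D$,
$$\text{the restriction }\ \mathbb P^k_\perp(D)\to\mathbb P^k(F)\ \text{ is bijective.} \tag{2}$$
Indeed, the dimensions agree. An element of the kernel has the form $\varphi p$, with a barycentric coordinate $\varphi$ and $p\in\mathbb P^{k-1}$, and $(\varphi p,p)_D=0$ forces $p=0$.

A conforming tetrahedral mesh $\mathcal T_h$ is called **layered** in the following situation.

- $\Omega=\Omega'\times(0,L)$, where the Lipschitz polygon $\Omega'$ carries a shape regular, quasi-uniform triangulation of size $h\le L$.
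- The levels $0=z_0<\dots<z_N=L$ satisfy $d_j:=z_j-z_{j-1}\le h$. Nothing else is assumed about them.
- Each prism $P=K\times(z_{j-1},z_j)$ over a triangle $K$ is cut into three tetrahedra without new vertices.
- $\Gamma_D=(\Omega'\times\{0\})\cup(\Gamma'\times(0,L))$, where $\Gamma'$ is a possibly empty union of boundary edges.

On $P$ we abbreviate $d=d_j$ and $\delta=d/h$. We write $x=(x',z)$ and $u=(u',u_3)$. The horizontal gradient is $\nabla'$, and $\varepsilon'(u)$ is the upper left $2\times2$ block of $\varepsilon(u)$.

Each $T\subset P$ has one vertical edge, above a vertex $a$ of $K$, and two vertical facets, its *sides*. Its other two facets, the *floors*, are graphs over $K$ of affine functions with slope $O(\delta)$. These functions differ by $d\varphi_a$, where $\varphi_a$ is the barycentric coordinate of $a$ in $K$. Each vertex $a$ occurs once per prism. We regard functions on floors as functions of $x'\in K$.

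The scaling $(x'/h,z/d)$ makes $T$ shape regular. For polynomials, $\nabla'$ therefore costs a factor $h^{-1}$ and $\partial_z$ a factor $d^{-1}$. Moreover,
$$\frac{|F|}{|T|}\sim\frac1h\ \text{ on sides},\qquad \frac{|F|}{|T|}\sim\frac1d,\quad |n'|\lesssim\delta,\quad |b_3|\lesssim\delta|b|\ \text{ on floors}, \tag{3}$$
where $b$ is any tangent vector.

The constants in $\lesssim$, $\sim$ and $O(\cdot)$ depend only on $k$ and, for layered meshes, on the shape regularity and quasi-uniformity of the triangulation of $\Omega'$. We do not track their dependence on $k$. The symbol $O(\cdot)$ denotes pointwise bounds. For polynomials we pass freely between these and scaled $L^2$ bounds.

## 3. Finite Elements and norms

Fix $k\ge2$. As in [9], $\mathcal V_h$ consists of the pairs $v=(u,\hat u)$ with $u\in\mathrm{BDM}^k(\mathcal T_h)$ and $\hat u$ a tangential polynomial of degree $k-1$ on each facet. Both $u_n$ and $\hat u$ vanish on $\Gamma_D$. We define
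$$\lambda:=u_nn+\hat u,\qquad J:=\Pi^{k-1}(u-\hat u)_t .$$
The *facet value* $\lambda$ is single-valued, while the jump $J$ is defined on each element boundary. The $L^2$ projection onto facet values is $\Pi\psi:=(\Pi^k\psi_n)n+\Pi^{k-1}\psi_t$.

The auxiliary space $\bar V_h$ consists of the continuous piecewise linear fields that vanish on $\Gamma_D$. It is embedded by $E\bar u=(\bar u,\bar u_t)$.

The HDG norm of [9, (9)–(10)] is
$$\|v\|_{A_\varepsilon}^2:=\sum_T\Big(\|\varepsilon(u)\|_T^2+\sum_{F\subset\partial T}\|J\|_{j,F}^2\Big),\qquad \|J\|_{j,F}^2:=\sup_{\phi\in\mathbb P^k(T,\mathbb R^3)}\frac{(J,\phi)_F^2}{\|\phi\|_T^2}\sim\frac{|F|}{|T|}\|J\|_F^2 .$$
The last equivalence holds on every tetrahedron, by affine scaling. For stresses we use
$$X(T):=\{\tau\in\mathbb P^k(T,\mathbb M):\ \tau_{nt}\text{ has degree}\le k-1\text{ on each facet}\}.$$
The local MCS stress space consists of the trace-free elements of $X(T)$. Let $\Sigma_\perp(T)$ be its subspace with entries in $\mathbb P^k_\perp(T)$.

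### 3.1. Technical results

Bounding a pressure by a stress in equilibrium with it costs, in general, the aspect ratio of the element. For the highest order part of the pressure and stresses in $X(T)$, there is no such loss.

**Lemma 1.** *Let $T$ be any tetrahedron. If $\tau\in X(T)$, $q\in\mathbb P^k(T)$ and $\operatorname{div}\tau=\nabla q$, then $\|q-\Pi^{k-1}q\|_T\lesssim\|\tau\|_T$.*

*Proof.* See Appendix A. ∎

The next statement is a discrete version of Muckenhoupt's criterion for weighted Hardy inequalities [11].

**Lemma 2.** *Let the mesh be layered and $s\ge0$. The best constant $c$ in*
$$\sum_{j=1}^N\frac1{d_j}\Big(\frac h{d_j}\Big)^s\chi(z_j)^2\le c\int_0^L\big(|\partial_z\chi|^2+h^{-2}\chi^2\big), \tag{4}$$
*over all continuous $\chi$ that are affine on each layer and satisfy $\chi(0)=0$, obeys $c\sim\mathcal K_s$. Moreover, $\mathcal K_s\ge\rho^s$.*

*Proof.* See Appendix B. ∎

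## 4. The MCS method on thin elements

For a polynomial matrix field $\tau$, set
$$g_T(\tau;v):=(\tau,\nabla u)_T-(\tau n,(u-\hat u)_t)_{\partial T}=-(\operatorname{div}\tau,u)_T+(\tau n,\lambda)_{\partial T}. \tag{5}$$
If $\tau\in X(T)$, we may replace $(u-\hat u)_t$ by $J$. After elimination of stress and vorticity, the MCS velocity block $A$ satisfies
$$\|v\|_A^2=\sum_T|v|_T^2,\qquad |v|_T:=\sup_{\tau\in S(T)}\frac{g_T(\tau;v)}{\|\tau\|_T},\qquad S(T):=\mathbb P^{k-1}(T,\mathbb S)\oplus\Sigma_\perp(T). \tag{6}$$
This restates [9, (26), (30), (31)]. The trace-free elements of $S(T)$ are exactly the weakly symmetric discrete stresses. Their orthogonal complement $\mathbb P^{k-1}(T)I$ contributes the term $\frac13\|\operatorname{div}u\|_T^2$.

Since $(\tau,\nabla u)_T=(\tau,\varepsilon(u))_T$ for $\tau\in S(T)$, we have on every mesh
$$\|v\|_A\lesssim\|v\|_{A_\varepsilon},\qquad \|E\bar u\|_A=\|E\bar u\|_{A_\varepsilon}=\|\varepsilon(\bar u)\|_\Omega. \tag{7}$$

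The discrete gradient $Gv\in\mathbb P^{k-1}(\mathcal T_h,\mathbb M)$ is defined by $(Gv,\tau)_T=g_T(\tau;v)$ for $\tau\in\mathbb P^{k-1}(T,\mathbb M)$. Its skew part is the vorticity unknown of the method.

### 4.1. Extension of facet values

**Lemma 3.** *Let $T$ be any tetrahedron, $\lambda$ a facet value on $\partial T$, and $\psi\in H^1(T,\mathbb R^3)$. There is $u\in\mathbb P^k(T,\mathbb R^3)$ with $u_n=\lambda_n$ and*
$$|(u,\lambda_t)|_T^2\lesssim R^2:=\|\nabla\psi\|_T^2+\sum_{F\subset\partial T}\frac{|F|}{|T|}\|\lambda-\Pi\psi\|_F^2 .$$
*If $\lambda=\Pi\psi$, then also $\operatorname{div}u=\Pi^{k-1}\operatorname{div}\psi$.*

*Proof.* The degrees of freedom of the Raviart–Thomas space $RT^k=\mathbb P^k(T,\mathbb R^3)+x\,\mathbb P^k(T)$ are the normal traces and the moments against $\mathbb P^{k-1}(T,\mathbb R^3)$. A field in $RT^k$ has degree at most $k$ exactly when its divergence has degree at most $k-1$, see [5].

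Let $u_0\in RT^k$ have normal trace $\lambda_n$ and the interior moments of $\psi$. For $\tau\in X(T)$, (5) gives
$$g_T(\tau;(u_0,\lambda_t))=(\tau,\nabla\psi)_T+(\tau n,\lambda-\Pi\psi)_{\partial T}\lesssim R\|\tau\|_T. \tag{8}$$
Taking $\tau=qI$ with $q\in\mathbb P^k(T)$ shows $\|\operatorname{div}u_0\|_T\lesssim R$. It also shows $\operatorname{div}u_0=\Pi^k\operatorname{div}\psi$ when $\lambda=\Pi\psi$.

It remains to remove the highest order part of the divergence. Define a functional on $\nabla\mathbb P^k(T)$ by
$$\Lambda(\nabla q):=(\operatorname{div}u_0,\,q-\Pi^{k-1}q)_T .$$
Equip $Z:=\operatorname{div}S(T)$ with the norm $\min\{\|\tau\|_T:\tau\in S(T),\ \operatorname{div}\tau=\cdot\,\}$. By Lemma 1, the restriction of $\Lambda$ to $Z\cap\nabla\mathbb P^k(T)$ has norm $\lesssim R$. Extend this restriction to $Z$ with the same norm. This defines $\Lambda$ consistently on $Z+\nabla\mathbb P^k(T)$, and we extend it linearly to $\mathbb P^{k-1}(T,\mathbb R^3)$.

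Let $u_1\in RT^k$ have zero normal trace and interior moments $\Lambda$, and put $u=u_0+u_1$. Then $\operatorname{div}u=\Pi^{k-1}\operatorname{div}u_0$, so $u$ has degree at most $k$. Finally,
$$|g_T(\tau;(u_1,0))|=|\Lambda(\operatorname{div}\tau)|\lesssim R\|\tau\|_T\qquad\text{for }\tau\in S(T).\qquad∎$$

### 4.2. Stability analysis

For the rest of Section 4 the mesh is layered. Given $v\in\mathcal V_h$, define $w=w(v)$ on each column $K\times(0,L)$ as follows. It equals $\lambda$ on the horizontal floors $K\times\{z_j\}$ and is affine in $z$ between them. The MCS energy controls the strain of $w$ uniformly, whereas the bound for the strain of $u$ loses a factor $\delta^{-1}$.

**Lemma 4.** *For $P=K\times(z_{j-1},z_j)$ put*
$$\alpha_P^2:=|P|^{-1}\sum_{T\subset P}|v|_T^2,\qquad m_P:=\alpha_P+h^{-1}\max_P|w|.$$
*The following estimates hold on $P$.*

*(a) $J=O(h\alpha_P)$ and $\varepsilon(u)=O(\alpha_P/\delta)$.*

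*(b) $\varepsilon(w)=O(\alpha_P)$, $u'-w'=O(h\alpha_P)$ and $u_3-w_3=O(d\alpha_P)$.*

*(c) $\lambda-w(\cdot,z_j)=O(d\,m_P)$ on the four floors, and $\lambda=O(h\,m_P)$ on the sides.*

*(d) On a vertical face shared with a prism $P'$, the jump of $w$ is $O(h\alpha_P+h\alpha_{P'})$. On a vertical face in $\Gamma_D$, $w=O(h\alpha_P)$.*

*Proof.* Write $\alpha=\alpha_P$.

*Step 1: jumps.* Let $T\subset P$ have vertices $x_i$, opposite facets $F_i$ and unit normals $n_i$. Fix $i\ne l$, and let $e$ be a unit vector along $x_i-x_l$. By (2) there is $\phi\in\mathbb P^k_\perp(T)$ with $\phi=n_l\cdot J$ on $F_i$. Put
$$\tau=\phi\,\big(n_l\otimes e-\tfrac13(n_l\cdot e)I\big).$$
The vector $n_l(e\cdot n)$ vanishes on the two facets that contain the edge $x_ix_l$, and it is normal on $F_l$. Hence $\tau_{nt}$ is supported on $F_i$, and $\tau\in\Sigma_\perp(T)$. Using $|e\cdot n_i|\,|F_i|=3|T|/|x_i-x_l|$, we find
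$$|g_T(\tau;v)|=|e\cdot n_i|\,\|n_l\cdot J\|_{F_i}^2\gtrsim\frac{|T|}h\max_{F_i}|n_l\cdot J|^2,\qquad \|\tau\|_T\lesssim|T|^{1/2}\max_{F_i}|n_l\cdot J| .$$
Thus $n_l\cdot J=O(h\alpha)$ on $F_i$. Also $n_i\cdot J=0$ there. The two side normals and a floor normal are uniformly linearly independent, so $J=O(h\alpha)$.

*Step 2: strain of $u$.* Test (6) with $\mathbb P^{k-1}(T,\mathbb S)$, one symmetric entry at a time. By (3), the boundary terms contribute $O(\alpha)$ to each entry of $\varepsilon(u)$. The only exception is $J'n_3$ on the floors, which contributes $O(\alpha/\delta)$ to the shear entries. Therefore
$$\varepsilon'(u)=O(\alpha),\qquad \partial_zu_3=O(\alpha),\qquad \partial_zu'+\nabla'u_3=O(\alpha/\delta). \tag{9}$$
This proves (a).

*Step 3: unprojected jumps.* We use the covariant scaling familiar from plate theory, compare [13]. In the variables $(x'/h,z/d)$, the field $(hu',du_3)$ has strain $O(h^2\alpha)$ by (9). Korn's inequality on the scaled element gives a rigid motion $r_T$ with
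$$u'-r_T'=O(h\alpha),\qquad u_3-r_{T,3}=O(h\alpha/\delta).$$
Since $k\ge2$, we have $u-\lambda=J+(I-\Pi^{k-1})(u-r_T)_t$ on each facet. This vector is tangential, so (3) yields
$$u'-\lambda'=O(h\alpha)\ \text{ on all facets},\qquad u_3-\lambda_3=O(d\alpha)\ \text{ on floors}. \tag{10}$$

*Step 4: horizontal and vertical strain of $w$.* On each of the two horizontal floors, $w'=r_T'+O(h\alpha)$ for the adjacent $T\subset P$. Hence $\varepsilon'(w)=O(\alpha)$ there, and by linearity in $z$ on all of $P$.

Next integrate $\partial_zu_3$ along vertical lines, using (10) at each floor. This shows that $u_3$ is within $O(d\alpha)$ of both $w_3(\cdot,z_{j-1})$ and $w_3(\cdot,z_j)$. Consequently $\partial_zw_3=O(\alpha)$ and $u_3-w_3=O(d\alpha)$. With $\zeta:=\nabla'w_3(\cdot,z_j)\in\mathbb P^{k-1}(K,\mathbb R^2)$, an inverse estimate gives
$$\nabla'u_3=\zeta+O(\alpha),\qquad \nabla'w_3=\zeta+O(\alpha). \tag{11}$$

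*Step 5: shear strain of $w$.* Let $\phi(x')$ be a horizontal polynomial field of degree $k-1$, and test (6) with $\phi\otimes e_3+e_3\otimes\phi$. Denote by $\lambda_\pm$ the values on the upper and lower floor of $T$.

The second form of (5) gives $g_T(\phi\otimes e_3;v)=(\lambda_+'-\lambda_-',\phi)_K$. The first form, with (a), (3) and (11), gives
$$g_T(e_3\otimes\phi;v)=(d\varphi_a\zeta,\phi)_K+O(|T|\alpha\max|\phi|).$$
It follows that
$$\Pi^{k-1}(\lambda_+'-\lambda_-'+d\varphi_a\zeta)=O(d\alpha). \tag{12}$$

Add (12) over the three elements of $P$. We have $\sum_a\varphi_a=1$, and $\lambda'$ has degree $k-1$ on horizontal floors. The projection therefore drops out, and $\partial_zw'+\zeta=O(\alpha)$. With (11) and Step 4, this gives $\varepsilon(w)=O(\alpha)$.

By (9), we also have $\partial_z(u'-w')=O(\alpha/\delta)$. Vertical integration with (10) gives $u'-w'=O(h\alpha)$, which completes (b).

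*Step 6: proof of (c).* On floors, the vertical component is covered by (10) and Step 4. For the horizontal component, add (12) over the elements above the floor and use $\zeta=O(m_P)$. This gives $\Pi^{k-1}\lambda'-w'(\cdot,z_j)=O(d\,m_P)$.

The remainder $(I-\Pi^{k-1})\lambda$ is parallel to $n$. Its horizontal part is therefore $O(\delta\max|\lambda_3|)=O(d\,m_P)$. On sides, use $\lambda=\Pi u-J$ with (a) and (b).

*Step 7: proof of (d).* On a side $F$ we have
$$w'=\lambda'+O(h\alpha),\qquad \Pi_F^{k-1}w_3(\cdot,z_j)=\lambda_3+O(h\alpha).$$
Since $\lambda$ is single-valued and vanishes on $\Gamma_D$, the first relation settles $w'$.

The jump of $w_3(\cdot,z_j)$, or its trace on $\Gamma_D$, is a polynomial of degree $k$ in the edge parameter $\xi\in[0,1]$. The two triangles of the vertical face control its moments against $\xi\,\mathbb P^{k-1}$ and $(1-\xi)\mathbb P^{k-1}$. These spaces span $\mathbb P^k$. Finally, $w_3-w_3(\cdot,z_j)=O(d\alpha)$. ∎

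**Theorem 1.** *On a layered mesh, every $v\in\mathcal V_h$ admits $\bar u\in\bar V_h$ with*
$$\|\varepsilon(\bar u)\|_\Omega+h^{-1}\|w(v-E\bar u)\|_\Omega+h^{-1}\|u-\bar u\|_\Omega+\|Gv-\nabla\bar u\|_\Omega\lesssim\|v\|_A .$$
*In particular $\|Gv\|_\Omega\lesssim C_\Omega\|v\|_A$, where $C_\Omega$ is Korn's constant for fields vanishing on $\Gamma_D$.*

*Proof.* Since $d_j\le h\le L$, we can select levels, including $0$ and $L$, whose consecutive distances lie in $[h,3h]$. They cut the columns into shape regular prisms $Q$. We apply nodal averaging to $w=w(v)$ on these prisms, as in [6].

Put $e_Q^2=\sum_{T\subset Q}|v|_T^2$. As $w\in H^1(Q)$, Korn's inequality and Lemma 4(b) give rigid motions $r_Q$ with
$$h^{-1}\|w-r_Q\|_Q+h^{-1/2}\|w-r_Q\|_{\partial Q}\lesssim e_Q .$$
By Lemma 4(d), $r_Q-r_{Q'}=O(h^{-1/2}(e_Q+e_{Q'}))$ on common faces. Likewise, $r_Q=O(h^{-1/2}e_Q)$ on faces in $\Gamma_D$.

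Let $W$ be continuous, and affine in $x'$ and in $z$ separately on each $Q$. Its vertex values are zero on $\overline\Gamma_D$ and the averages of the adjacent $r_Q$ elsewhere. The prisms around a vertex are connected through faces, so
$$\sum_Q\big(h\max_Q|W-r_Q|^2+h^3\max_Q|\nabla(W-r_Q)|^2\big)\lesssim\|v\|_A^2 .$$

Let $\bar u\in\bar V_h$ be the nodal interpolant of $W$. Every tetrahedron has three uniformly independent edge directions: its vertical edge and two edges of a floor. Hence
$$\max_Q|\nabla(\bar u-r_Q)|\lesssim\max_Q|\nabla(W-r_Q)|,$$
which bounds $\varepsilon(\bar u)$. On horizontal floors $\bar u=W$, so $w(E\bar u)=W$. This bounds the second term. Lemma 4(b), applied to $v_0=v-E\bar u$, then bounds the third.

By Lemma 4(a) and (3), the first two columns of $Gv_0$ differ from $\nabla'(u-\bar u)$ by $\lesssim\|v_0\|_A$ in $L^2$. An inverse estimate therefore bounds these columns. The symmetric part of $Gv_0$ is bounded by (6), and this controls the third column. ∎

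### 4.3. Static condensation

For $B\in\{A,A_\varepsilon\}$, eliminating the interior velocity unknowns gives a matrix $B^\partial$ on facet values. The norm $\|\lambda\|_{B^\partial}$ is the minimum of $\|v\|_B$ over all $v$ with facet value $\lambda$. The two condensed norms already differ on a single floor.

**Lemma 5.** *Let $\lambda$ be supported on $F=K\times\{z_j\}$, $j\ge1$. There is an edge $e$ of $F$, independent of $\lambda$, such that*
$$\|\lambda\|_{A^\partial}^2\gtrsim\frac{h^2}{d_j}\max_F|\lambda_3|^2,\qquad \|\lambda\|_{A_\varepsilon^\partial}^2\gtrsim\frac{h^4}{d_j^3}\max_e|\lambda_3|^2 .$$

*Proof.* Let $v$ have facet value $\lambda$, and let $P$ be the prism below $F$. There $\partial_zw_3=\lambda_3/d$, so Lemma 4(b) gives the first bound. It also gives $u_3=O(d\alpha_P)$.

Put $\beta=|P|^{-1/2}\|v\|_{A_\varepsilon}\gtrsim\alpha_P$. Let $T\subset P$ be the element with upper floor $F$. Its lower floor $F'$ is the graph of $z_j-d\varphi_a$, and we take $e=F\cap F'$.

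Since $\varepsilon(u)=O(\beta)$ and $\nabla'u_3=O(\beta)$, we have $\partial_zu'=O(\beta)$. On $F'$ the facet value vanishes, so $\Pi^{k-1}u=J=O(d\beta)$ there. Thus $p:=u'|_F$ satisfies $\Pi^{k-1}p=O(d\beta)$.

If $n$ is the normal of one of the two sides of $T$, then $p\cdot n$ vanishes on the corresponding edge of $K$. By (2) on $K$, it follows that $p=O(d\beta)$. On $e$, the condition $u_n=0$ for $F'$ now gives
$$\lambda_3=u_3=-d\,\nabla'\varphi_a\cdot p=O(d^2\beta/h).$$
This is the second bound. ∎

Lemma 4(a) and (3) also show that, on each prism,
$$\sum_{T\subset P}\Big(\|\varepsilon(u)\|_T^2+\sum_{F\subset\partial T}\|J\|_{j,F}^2\Big)\lesssim\delta^{-2}\sum_{T\subset P}|v|_T^2 . \tag{13}$$

**Corollary 1.** *On a layered mesh, the smallest $\gamma$ with $A_\varepsilon^\partial\le\gamma A^\partial$ satisfies $\gamma\sim\rho^2$.*

*Proof.* The upper bound follows from (13). For the lower bound, let $d_j$ be minimal, and take $\lambda=e_3$ on one floor $K\times\{z_j\}$ and zero elsewhere. Lemma 3 with $\psi=0$ gives $\|\lambda\|_{A^\partial}^2\lesssim h^2/d_j$. Now apply Lemma 5. ∎

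## 5. Preconditioning framework

### 5.1. The pressure Schur complement

The pressure space is $\mathbb P^{k-1}(\mathcal T_h)$. In [9], its mass matrix $M_p$ preconditions the pressure Schur complement $S_p$. This choice needs no assumption on element shapes.

**Theorem 2.** *On every conforming tetrahedral mesh of $\Omega$ that resolves $\Gamma_D$, the MCS method satisfies*
$$\beta_\Omega^2M_p\lesssim S_p\le3M_p ,$$
*where $\beta_\Omega$ is the continuous inf-sup constant. The hidden constant depends only on $k$.*

*Proof.* We have $\|q\|_{S_p}=\sup_v(\operatorname{div}u,q)/\|v\|_A$. The upper bound follows from $\|\operatorname{div}u\|_\Omega^2\le3\|v\|_A^2$.

For $\psi\in H^1(\Omega,\mathbb R^3)$ vanishing on $\Gamma_D$, apply Lemma 3 on each element with $\lambda=\Pi\psi$. This gives $v\in\mathcal V_h$ with $\|v\|_A\lesssim\|\nabla\psi\|_\Omega$ and $(\operatorname{div}u,q)=(\operatorname{div}\psi,q)$ for all discrete $q$. Take the supremum over $\psi$. ∎

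### 5.2. Auxiliary space preconditioning

Partition the facets into blocks $\mathcal B$, and let $\lambda^{\mathcal B}$ be the restriction of $\lambda$ to a block, extended by zero. For $B\in\{A,A_\varepsilon\}$, the Block-Jacobi matrix $M$ is given by
$$\|\lambda\|_M^2=\sum_{\mathcal B}\|\lambda^{\mathcal B}\|_{B^\partial}^2 .$$
Let $C$ be a symmetric positive definite matrix on $\bar V_h$ with $\|\bar u\|_C\sim\|\varepsilon(\bar u)\|_\Omega$. From now on, constants may also depend on this equivalence.

Let $E^\partial\bar u$ be the facet value of $E\bar u$. The additive ASP and the standard expression for its norm are
$$\hat B^{-1}=M^{-1}+E^\partial C^{-1}(E^\partial)^T,\qquad \|\lambda\|_{\hat B}^2=\min_{\bar u\in\bar V_h}\big(\|\lambda-E^\partial\bar u\|_M^2+\|\bar u\|_C^2\big).$$
With one block per facet and $B=A$, this is the preconditioner of [9, Theorem 3].

Each element meets at most four blocks, so (7) gives $B^\partial\lesssim\hat B$. A function supported in one block shows that the largest eigenvalue of $\hat B^{-1}B^\partial$ is at least one. The condition number therefore satisfies
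$$\kappa(B)\sim\sup_{\lambda\ne0}\ \|\lambda\|_{\hat B}^2\big/\|\lambda\|_{B^\partial}^2 . \tag{14}$$

## 6. Preconditioners for the velocity block

**Theorem 3.** *On every layered mesh, the ASP with one block per facet satisfies*
$$\kappa(A)\sim\mathcal K_0,\qquad \kappa(A_\varepsilon)\sim\mathcal K_2 .$$

*Proof.* Put $s=0$ for $B=A$ and $s=2$ for $B=A_\varepsilon$.

*Lower bound.* Fix a triangle $K$, put $p=\sum_a\varphi_a^2$, and let $\chi$ be as in Lemma 2. On the column over $K$, let $u_3$ be the continuous piecewise quadratic Lagrange interpolant of $p(x')\chi(z)$. Extend it by zero and put $u'=0$. Then $u_n=0$ on all sides, so $u$ is $H(\operatorname{div})$-conforming. Take $\hat u=\Pi^{k-1}u_t$ on floors and $\hat u=0$ on sides. This defines $v\in\mathcal V_h$.

In layer $j$ we have $u_3-p\chi(z_j)=O(d_j|\partial_z\chi|)$. Hence $\nabla u_3=O(|\partial_z\chi|+h^{-1}|\chi(z_j)|)$. The jump $J$ vanishes on floors, and on sides it is bounded by a multiple of the maximum of $|\chi|$ in the layer. By (3) and (7),
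$$\|\lambda\|_{B^\partial}^2\lesssim\|v\|_{A_\varepsilon}^2\lesssim h^2\int_0^L\big(|\partial_z\chi|^2+h^{-2}\chi^2\big).$$

On $K\times\{z_j\}$ we have $\lambda_3=p\chi(z_j)$. On each edge of $K$, the function $p$ equals $1$ at the endpoints and $\frac12$ at the midpoint. Its distance from affine functions in the maximum norm is thus at least $\frac14$. Applying Lemma 5 to each of these floors gives, for every $\bar u\in\bar V_h$,
$$\|\lambda-E^\partial\bar u\|_M^2\gtrsim h^2\sum_{j=1}^N\frac1{d_j}\Big(\frac h{d_j}\Big)^s\chi(z_j)^2 .$$
Lemma 2 and (14) yield $\kappa(B)\gtrsim\mathcal K_s$.

*Upper bound.* Let $v$ be the extension of $\lambda$ with minimal $B$-norm, and take $\bar u$ from Theorem 1. Denote by $\lambda_0$, $w_0$ and $m_P$ the quantities belonging to $v_0=v-E\bar u$. Lemma 4(c), applied to the bottom floor, gives $\partial_zw_0=O(m_P)$. Theorem 1 therefore implies
$$\|\bar u\|_C^2+\|\partial_zw_0\|_\Omega^2+h^{-2}\|w_0\|_\Omega^2+\sum_P|P|\,m_P^2\lesssim\|v\|_A^2\lesssim\|\lambda\|_{B^\partial}^2 . \tag{15}$$

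Extend each block of $\lambda_0$ by Lemma 3 with $\psi=0$. If $B=A_\varepsilon$, apply (13) to these extensions. With Lemma 4(c) and (3), we obtain
$$\|\lambda_0\|_M^2\lesssim\sum_P\delta^{-s}\sum_{T\subset P}\sum_{F\subset\partial T}\frac{|F|}{|T|}\|\lambda_0\|_F^2\lesssim\sum_{j=1}^N\frac1{d_j}\Big(\frac h{d_j}\Big)^s\|w_0(\cdot,z_j)\|_{\Omega'}^2+\rho^s\sum_P|P|\,m_P^2 .$$
Since $w_0$ vanishes at $z=0$, Lemma 2 applies on every vertical line. Together with (15) and $\rho^s\le\mathcal K_s$, it gives $\|\lambda\|_{\hat B}^2\lesssim\mathcal K_s\|\lambda\|_{B^\partial}^2$. ∎

**Corollary 2.** *Consider the ASP with facet blocks on a family of layered meshes.*

*(i) $\kappa(A)$ is bounded if and only if $\max_j\min(z_j,h)/d_j$ is bounded.*

*(ii) $\kappa(A_\varepsilon)$ is bounded if and only if $\rho$ is bounded.*

*(iii) Let $d_j=\min(h,\vartheta^{j-1}d_1)$ with $1\le\vartheta\le2$. Put $\mu=\min(\rho,(\vartheta-1)^{-1})$, so that $\mu=\rho$ for $\vartheta=1$. Then, uniformly in $\vartheta$,*
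$$\kappa(A)\sim\mu^2,\qquad \kappa(A_\varepsilon)\sim\rho^2\mu^2 .$$

*Proof.* Let $R=\max_j\ell_j/d_j\ge1$. For $j\ge i$ we have $d_j\ge\ell_i/R$, so the sum in (1) has at most $R+1$ terms. Hence
$$\max(R,\rho^s)\le\mathcal K_s\le R(R+1)\rho^s .$$
Since $R\le\rho$, this proves (i) and (ii).

In (iii), summing the geometric series gives $R\le2\mu$, which proves the upper bounds. For the lower bounds, the first $m=\min(N,\lfloor\mu\rfloor)$ layers have thicknesses in $[d_1,3d_1]$. We have $m\sim\mu$ because $L\ge h\ge\mu d_1$. For $i=\lceil3m/4\rceil$ we have $\ell_i\ge id_1\ge z_m-z_i$. The terms $j=i,\dots,m$ in (1) then give $\mathcal K_s\gtrsim\mu^2\rho^s$. ∎

**Remark 1.** The lower bounds do not depend on the choice of $C$. For $A$, the lower bound also survives if $\bar V_h$ is enlarged to all continuous fields of degree $k$ vanishing on $\Gamma_D$, provided $\Omega'$ has at least two triangles. Indeed, the zero extension of $p$ jumps by at least $\frac12$ across an interior edge. Apply Lemma 5 to the floors on both sides of that edge.

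### 6.1. Column blocks

The growth of $\kappa(A)$ can be removed by changing only the smoother.

**Theorem 4.** *On a layered mesh, take one block for each side and one block for all floors of each column. Then $\kappa(A)\sim1$.*

*Proof.* We use the splitting in (15). The side blocks contribute $\lesssim\sum_P|P|m_P^2$, as before.

A column block has the values $\lambda_0$ on floors and $0$ on sides. On $T\subset K\times(z_{j-1},z_j)$, extend it by Lemma 3 with $\psi(x',z)=w_0(x',z_j)$. Then $\nabla\psi=O(m_P)$. The mismatch between the data and $\psi$ is $O(d\,m_P)$ on floors, by Lemma 4(c), and $O(h\,m_P)$ on sides.

By (3), the energy on $T$ is $\lesssim|P|m_P^2$. Thus $\|\lambda_0\|_M^2\lesssim\|\lambda\|_{A^\partial}^2$, and (14) concludes the proof. ∎

The column matrices are block tridiagonal, so this smoother has linear cost for fixed $k$.

**Remark 2.** No solver for anisotropic conforming elements is needed. Our $\bar u$ is the interpolant of a field $W$ on the shape regular prisms $Q$, with $\|\varepsilon(W)\|_\Omega\lesssim\|v\|_A$. For every such field, the interpolation argument of Theorem 1 and Korn's inequality on $Q$ give $\|\varepsilon(\bar u)\|_\Omega\lesssim\|\varepsilon(W)\|_\Omega$. Theorems 3 and 4 therefore remain true with this smaller auxiliary space.

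## 7. The case of several thin directions

The layered structure in Theorem 1 cannot be replaced by a maximum angle condition. The following example adapts the corner patches known from conforming Stokes elements [14].

**Lemma 6.** *Cut $(-1,1)^3$ by the planes $x_i=\pm d$, $d\le\frac14$, and split each of the 27 boxes into six Kuhn tetrahedra. There is $v\neq0$, with zero facet values on the boundary, such that $\|Gv\|_\Omega^2\gtrsim d^{-1}\|v\|_A^2$.*

*Proof.* Let $c$ be smooth, equal to $1$ on $[0,\sqrt3]$ and to $0$ on $[2,\infty)$. The field $\psi=c(|x|/d)\,e_3\times x$ is divergence-free, and $\nabla\psi=O(1)$. Its Raviart–Thomas interpolant $u$ is divergence-free and so has degree at most $k$.

Put $v=(u,\Pi^{k-1}\psi_t)$. By (8), $g_T(\tau;v)=(\tau,\nabla\psi)_T$ for all $\tau\in X(T)$. On the central box $\psi$ is a rotation. Hence $|v|_T=0$ there, and $\|Gv\|_\Omega^2\gtrsim d^3$.

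All other elements have $|T|\gtrsim d^2$, so
$$|v|_T\lesssim|T|^{-1/2}\|\nabla\psi\|_{L^1(T)}\lesssim d^2 .$$
Thus $\|v\|_A^2\lesssim d^4$. ∎

## 8. Conclusions

For fixed degree and layers over a plane no-slip wall, the shape regularity assumed in [9] can be weakened to $d_j\gtrsim\min(z_j,h)$ for the additive ASP, and no further. For the HDG norm it cannot be weakened at all. With column blocks, the MCS velocity preconditioner is uniform for all layer thicknesses, and the pressure preconditioner is uniform on all tetrahedral meshes. Curved walls and the joint dependence on degree and aspect ratio are not covered.

## References

1. G. Acosta, T. Apel, R. G. Durán, A. L. Lombardi. Error estimates for Raviart–Thomas interpolation of any order on anisotropic tetrahedra. *Math. Comp.* 80 (2011).
2. T. Apel, V. Kempf. Brezzi–Douglas–Marini interpolation of any order on anisotropic triangles and tetrahedra. *SIAM J. Numer. Anal.* 58 (2020).
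3. T. Apel, S. Nicaise, J. Schöberl. A non-conforming finite element method with anisotropic mesh grading for the Stokes problem in domains with edges. *IMA J. Numer. Anal.* 21 (2001).
4. T. Apel, J. Schöberl. Multigrid methods for anisotropic edge refinement. *SIAM J. Numer. Anal.* 40 (2002).
5. D. Boffi, F. Brezzi, M. Fortin. *Mixed Finite Element Methods and Applications.* Springer, 2013.
6. S. C. Brenner. Korn's inequalities for piecewise $H^1$ vector fields. *Math. Comp.* 73 (2004).
7. G. Fu. Uniform auxiliary space preconditioning for HDG methods for elliptic operators with a parameter dependent low order term. *SIAM J. Sci. Comput.* 43 (2021).
8. J. Gopalakrishnan, P. L. Lederer, J. Schöberl. A mass conserving mixed stress formulation for Stokes flow with weakly imposed stress symmetry. *SIAM J. Numer. Anal.* 58 (2020).
9. L. Kogler, P. L. Lederer, J. Schöberl. A conforming auxiliary space preconditioner for the mass conserving mixed stress method. arXiv:2207.08481 (2022).
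10. P. L. Lederer, M. Mosconi. A mass-conserving stress-yielding formulation for the Stokes equation with exact stress symmetry. arXiv:2609.18382 (2026).
11. B. Muckenhoupt. Hardy's inequality with weights. *Studia Math.* 44 (1972).
12. W. Pazner. Subspace and auxiliary space preconditioners for high-order interior penalty discretizations in $H(\operatorname{div})$. *ESAIM: M2AN* 59 (2025).
13. A. Pechstein, J. Schöberl. Anisotropic mixed finite elements for elasticity. *Int. J. Numer. Methods Engrg.* 90 (2012).
14. D. Schötzau, C. Schwab, R. Stenberg. Mixed $hp$-FEM on anisotropic meshes II: Hanging nodes and tensor products of boundary layer meshes. *Numer. Math.* 83 (1999).
15. J. Xu. The auxiliary space method and optimal multigrid preconditioning techniques for unstructured grids. *Computing* 56 (1996).

## Appendix A. The local pressure estimate

*Proof of Lemma 1.* By the singular value decomposition, after a rigid motion we have $T=D\hat T$. Here $D=\operatorname{diag}(b_1,b_2,b_3)$ with $b_1\ge b_2\ge b_3>0$, and $\hat T$ is a regular tetrahedron with unit edges, centered at the origin, in some orientation.

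Put $\hat\tau(x)=D\tau(Dx)D^{-1}$ and $\hat q(x)=q(Dx)$. Then $\operatorname{div}\hat\tau=\nabla\hat q$. Normals transform by $D^{-1}$, so $\hat\tau\in X(\hat T)$. Let $\eta=\max_T|\tau|$. The entries $\hat\tau_{il}=(b_i/b_l)\tau_{il}$ with $i\ge l$ are bounded by $\eta$.

Let $Q$ be the homogeneous part of degree $k$ of $\hat q$. Let $U$ be the homogeneous part of degree $k$ of the strictly upper triangular part of $\hat\tau$. In this proof, $O(\eta)$ denotes a polynomial with coefficients $\lesssim\eta$. It suffices to show $Q=O(\eta)$, because $Q$ determines $\hat q-\Pi^{k-1}\hat q$.

The equation $\operatorname{div}\hat\tau=\nabla\hat q$ gives
$$\partial_1Q=\partial_2U_{12}+\partial_3U_{13}+O(\eta),\qquad \partial_2Q=\partial_3U_{23}+O(\eta),\qquad \partial_3Q=O(\eta). \tag{16}$$
The condition $\hat\tau\in X(\hat T)$ gives, for each unit normal $n$ of $\hat T$,
$$(Un)\times n=O(\eta)\qquad\text{on the plane }n\cdot x=0 . \tag{17}$$

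*The second variable.* The four normals sum to zero, and the squares of their third components sum to $\frac43$. So two of them have $|n_3|\ge\frac16$. Their planes are graphs $x_3=l_1(x')$ and $x_3=l_2(x')$. The slopes are bounded, and their difference is bounded below because the planes meet at a fixed angle.

The first component of (17) is $U_{23}n_3^2$. Hence $U_{23}=O(\eta)$ on both planes. By (16),
$$U_{23}=U_{23}(x',0)+x_3\,\partial_2Q(x',0)+O(\eta).$$
Subtracting the two restrictions gives $(l_1-l_2)\,\partial_2Q(x',0)=O(\eta)$. It follows that $\partial_2Q=O(\eta)$ and $U_{23}=O(\eta)$. Therefore $Q=c\,x_1^k+O(\eta)$ for some $c\in\mathbb R$.

*The first variable.* On the slice $x_1=1$, the planar field $V=(U_{12},U_{13})$ has divergence $kc+O(\eta)$. Put $m=(n_2,n_3)$. Each plane with $m\ne0$ cuts the slice in a line. The last two components of (17) give $|m|\,V\cdot m=O(\eta)$ on that line.

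Any three normals are linearly independent. So no three of these lines are concurrent or mutually parallel. There are two cases.

- One normal has $m=0$. Then the remaining three lines are pairwise non-parallel and bound a triangle.
- There are four lines. Then either three of them bound a triangle, or all four bound a parallelogram.

Gauss' theorem on this polygon gives $|c|\lesssim\eta$.

The constant is locally uniform in the orientation of $\hat T$. Under small rotations the polygon stays in a bounded set, while its area and the relevant values of $|m|$ stay bounded below. The orientations form a compact set, so the constant depends only on $k$. ∎

## Appendix B. The Hardy inequality

*Proof of Lemma 2.* Write $\omega_j=d_j^{-1}(h/d_j)^s$. Since $\ell_j\ge d_j$, we have $\mathcal K_s\ge\max_j\ell_j\omega_j\ge\rho^s$.

*Upper bound.* Cover $(0,L]$ by the disjoint intervals $I=[a,a+\min(a,h))$, where $a\le L$ runs through the numbers $2^{-m}h$ and $mh$, $m\ge1$. If $z_i$ is the first level in $I$, then $\ell_i\ge|I|$. Hence
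$$\sum_{z_j\in I}\omega_j\le\mathcal K_s/|I| .$$
Let $I^*=[a-|I|/2,\,a+|I|]\cap[0,L]$. On $I^*$ we have $\min(z,h)\sim|I|\sim|I^*|$, and therefore
$$|I|^{-1}\max_{I^*}\chi^2\lesssim\int_{I^*}\big(|\partial_z\chi|^2+\min(z,h)^{-2}\chi^2\big).$$
The intervals $I^*$ have bounded overlap. Summing, and using Hardy's inequality $\int_0^Lz^{-2}\chi^2\le4\int_0^L|\partial_z\chi|^2$, gives (4) with $c\lesssim\mathcal K_s$.

*Lower bound.* Fix $i$. Consider the continuous function that equals $1$ on $[z_i,z_i+h]$, vanishes outside $[z_i-\ell_i,z_i+2h]$, and is affine on the two remaining intervals. Let $\chi$ be its interpolant at the levels. Then $\chi(0)=0$.

Interpolation does not increase the Dirichlet integral, so $\int|\partial_z\chi|^2\le\ell_i^{-1}+h^{-1}$. Moreover $0\le\chi\le1$, and the support of $\chi$ has length at most $5h$. The integral in (4) is thus at most $7/\ell_i$. The left-hand side is at least the sum of $\omega_j$ over $z_i\le z_j\le z_i+\ell_i$. Maximizing over $i$ gives $c\ge\mathcal K_s/7$. ∎
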